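# The Limit Law of a Combined Regression Estimator: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Ullah (1999) combine a least squares fit and a kernel regression estimate through an estimated weight. Their main theorem says that the combination is $\sqrt n$-asymptotically normal when the parametric model is correct. That theorem is false, and we give a short proof of the statement that replaces it. We use their assumptions, together with nondegeneracy, differentiability, identification and score-moment conditions that they leave implicit. The $\sqrt n$-limit is then a normal variable plus a product of two independent normal variables. It is normal only if the error variance vanishes at the point of evaluation. The result holds at almost every point of positive design density, and at every such point if, for example, the kernel is Gaussian or compactly supported. Under corresponding regularity conditions, the same proof gives the limit laws for fixed and local misspecification.

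*AMS subject classifications:* 62G08, 62G20, 60F05.

*Key words and phrases:* combined estimator; kernel regression; linear-quadratic form; non-normal limit.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i\le n$, be independent observations from

$$Y=\theta(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0, \tag{1.1}$$

where $X\in\mathbb R^d$ has density $h$. A least squares fit $f(\hat\beta,x)$ estimates $\theta(x)$ at rate $n^{-1/2}$ when the parametric family contains $\theta$. A kernel estimate $\hat g(x)$ needs no such family, but converges more slowly.

Olkin and Spiegelman (1987) proposed a data-weighted average of two such estimators for densities. Ullah and Vinod (1993) and Burman and Chaudhuri (1994) carried the idea to regression, and the latter obtained rates of convergence. Later mixing rules include those of Lee and Soleymani (2015) and Mazo and Portier (2018). Fan and Ullah (1999), cited below as FU, studied the limiting distribution of one such average, $\hat\theta(x)$. Their main result, FU Theorem 3.3, asserts that $\sqrt n[\hat\theta(x)-\theta(x)]$ is asymptotically normal under a correct model.

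**That assertion cannot be proved, because it is false.** The weight on $\hat g(x)$ and the error of $\hat g(x)$ are each asymptotically normal after scaling, but they enter $\hat\theta(x)$ as a product. Section 6 gives an example satisfying every assumption of FU in which their theorem predicts $N(0,13)$. The actual limit is $\zeta_1+\sqrt2\,\zeta_2\zeta_3$, with independent standard normal $\zeta_i$. Non-normal limits caused by estimated weights are familiar from parametric model averaging (Hjort and Claeskens, 2003). We know of no earlier correction of FU's theorem, and of no other derivation of the limit law of their estimator.

We prove the correct limit theorem in FU's setting, which allows any dimension, nonlinear models, unbounded conditional variances and kernels that change sign. The conditions that we add to their printed list are collected in Assumption B.

FU's argument, in their displays (8.1)–(8.44), estimates multiple sums of kernel products term by term. It is written for linear models and refers several steps to a technical report. We condition on the regressors and show that one weighted kernel matrix has bounded Frobenius norm and vanishing operator norm. This single fact controls the denominator of the weight, the cross terms and the joint central limit theorem. No sum has more than two indices, and no limit theorem for U-statistics or multilinear forms is needed.

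The tools are not new. Martingale proofs of normality for quadratic forms appear in Hall (1984) and de Jong (1987), and for linear-quadratic forms in Kelejian and Prucha (2001). Comparing the two matrix norms is a standard criterion; see Giraitis, Taniguchi and Taqqu (2017). Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) treat related statistics by conditioning on a binning of the regressors. The split of the bias into near and far parts follows Robinson (1988).

Section 2 defines the estimator. Sections 3–5 treat correct, incorrect and approximately correct models. Section 6 contains the counterexample, Section 7 some comments, and Section 8 all proofs. We shall use the second-order cases of two definitions of Robinson (1988).

**Definition 1.1.** An even function $k$ belongs to $\mathcal K_2$ if $\int k=1$ and $|k(t)|\le C(1+|t|)^{-3-\alpha}$ for some $\alpha>0$.

**Definition 1.2.** A differentiable function $g$ belongs to $\mathcal G_2^m$ if, for some $\rho>0$,

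$$|g(u+z)-g(u)-z'\nabla g(u)|\le H_g(u)|z|^2\qquad(u\in\mathbb R^d,\ |z|<\rho),$$

where $g(X)$, $\nabla g(X)$ and $H_g(X)$ have finite $m$th moments. For $m=\infty$ the three functions are required to be bounded.

## 2. THE COMBINED ESTIMATOR

We identify a function $\phi$ with the vector of values $\phi_i=\phi(X_i)$, and multiply vectors coordinatewise. The Euclidean norm is $|v|$, while $\langle u,v\rangle=u'v/n$ and $\|v\|^2=\langle v,v\rangle$. We write $E[\phi]$ for $E\phi(X)$, and $L^m$ refers to the law of $X$.

Let $K(v)=\prod_{l=1}^dk(v_l)$, let $a=a_n$ be the bandwidth, and put

$$K_a(z)=a^{-d}K(z/a),\qquad R=\int K^2,\qquad \nu=(na^d)^{-1/2}.$$

The kernel estimates at $x$ are

$$\hat h(x)=\frac1n\sum_iK_a(X_i-x),\qquad \hat g(x)=\frac1{n\hat h(x)}\sum_iK_a(X_i-x)Y_i .$$

Let $\hat\beta$ minimize $\|Y-f(\beta,\cdot)\|^2$ over $\mathcal B\subset\mathbb R^q$, and put $\hat f=f(\hat\beta,\cdot)$. Let $W$ be the symmetric matrix with zero diagonal and entries $w_{ij}=K_a(X_i-X_j)/(n-1)$ for $i\ne j$. Its row sums $\tilde h_i$ are the leave-one-out density estimates. The estimator in FU (2.10)–(2.11) is

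$$\hat\theta(x)=\hat\lambda\hat f(x)+(1-\hat\lambda)\hat g(x),\qquad 
\hat\lambda=1+\frac{\langle\tilde h\hat f-WY,\ \tilde h(Y-\hat f)\rangle}{\|\tilde h\hat f-WY\|^2}. \tag{2.1}$$

The weight is not truncated to $[0,1]$.

Introduce the kernel error, the parametric error and the weighted noise:

$$r=WY-\tilde h\theta,\qquad p=\tilde h(\hat f-\theta),\qquad e=\tilde h\varepsilon .$$

Then $r=s+W\varepsilon$, where $s_i=\sum_jw_{ij}(\theta_j-\theta_i)$, and

$$1-\hat\lambda=N_n/D_n,\qquad N_n=\langle r-p,e-p\rangle,\qquad D_n=\|r-p\|^2. \tag{2.2}$$

## 3. CORRECT PARAMETRIC SPECIFICATION

Write $f_0=f(\beta_0,\cdot)$, and let $\dot f$ be the gradient of $f$ in $\beta$ at $\beta_0$. In this section $\theta=f_0$. The first group of conditions is FU's.

**Assumption A.**

- (A1) $E\varepsilon^4<\infty$. The functions $\sigma^2(u)=E[\varepsilon^2\mid X=u]$ and $m_4(u)=E[\varepsilon^4\mid X=u]$ are continuous, and $h\sigma^2$ and $hm_4$ are bounded.
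- (A2) $h\in\mathcal G_2^\infty$ and $\theta\in\mathcal G_2^4$.
- (A3) $k\in\mathcal K_2$.
- (A4) $na^{d+4}\to\delta\in(0,\infty)$.
- (A5) $\mathcal B$ is compact. The function $f(\beta,u)$ is measurable in $u$ and twice continuously differentiable in $\beta$. It and its first two $\beta$-derivatives are dominated by a function in $L^2$.
- (A6) $\beta_0$ is interior to $\mathcal B$, and $\Sigma=E[\dot f\dot f']$ is nonsingular.

FU also require the expected second derivative of $f$ to be nonsingular, which we do not need. By (A4), $\nu$ decays like a power of $n$, and

$$a^2/\nu\to\sqrt\delta,\qquad n^{-1/2}=a^{d/2}\nu=o(\nu).$$

**Assumption B.**

- (B1) $E\varepsilon^2>0$, $h(x)>0$, and $\theta$ is twice differentiable.
- (B2) $f(\beta,X)=f_0(X)$ a.s. only for $\beta=\beta_0$, and $E[\sigma^2|\dot f|^2]<\infty$.
- (B3) $E\big[|K_a(X-x)\theta(X)|\,1\{|X-x|\ge1\}\big]=o(a^2)$.

FU's variance formula presupposes (B1). Condition (B2) underlies the asymptotic normality of $\hat\beta$, which they quote. We use (B3) to derive the bias formula for $\hat g(x)$, which they also quote.

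Under Assumption A, (B3) holds automatically for almost every $x$. It holds for every $x$ if $\theta h$ is bounded, or if $|v|^{d+2}K(v)\to0$ as $|v|\to\infty$. The last case includes $d=1$, Gaussian kernels and compactly supported kernels. These claims are proved at the end of Section 8.

With $\Omega=\int vv'K(v)\,dv$, define the functions

$$b=\operatorname{tr}\big[\Omega(\nabla h\nabla\theta'+\tfrac12h\nabla^2\theta)\big],\qquad B=hb-E[hb\dot f]'\Sigma^{-1}\dot f,\qquad \ell=\dot f(x)'\Sigma^{-1}\dot f,$$

and the constants

$$\sigma_D^2=\delta E[b^2]+R\,E[\sigma^2h],\qquad \sigma_u^2=\delta E[\sigma^2B^2]+2R\,E[\sigma^4h^3].$$

The limit is determined by a global linear form, a local linear form and a quadratic form:

$$G_n(\psi)=\frac1{\sqrt n}\sum_i\psi_i\varepsilon_i,\qquad V_n=\nu\sum_iK\Big(\frac{X_i-x}a\Big)\varepsilon_i,\qquad Q_n=a^{d/2}\sum_{i,j}h_iw_{ij}\varepsilon_i\varepsilon_j .$$

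**Lemma 3.1.** *If $\theta=f_0$ and Assumptions A and B hold, then*

$$a^{-d/2}(1-\hat\lambda)=\sigma_D^{-2}\big[\sqrt\delta\,G_n(B)+Q_n\big]+o_p(1).$$

**Proposition 3.2.** *Assume (A1)–(A4), and let $\psi$ be a vector-valued function with $E[\sigma^2|\psi|^2]<\infty$. Then $G_n(\psi)$, $V_n$ and $Q_n$ converge jointly in distribution to independent centered normal variables. Their variances are $E[\sigma^2\psi\psi']$, $R\sigma^2(x)h(x)$ and $2R\,E[\sigma^4h^3]$, respectively.*

Let $(U,T)$ be a centered normal pair with

$$\operatorname{Var}U=E[\sigma^2\ell^2],\qquad\operatorname{Var}T=\sigma_u^2,\qquad\operatorname{Cov}(U,T)=\sqrt\delta\,E[\sigma^2\ell B].$$

Independently of this pair, let

$$Z\sim N\Big(\frac{\sqrt\delta\,b(x)}{h(x)},\ \frac{R\sigma^2(x)}{h(x)}\Big). \tag{3.1}$$

**Theorem 3.3.** *If $\theta=f_0$ and Assumptions A and B hold, then $a^{-d/2}(1-\hat\lambda)\to_dT/\sigma_D^2$ and*

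$$\sqrt n\,[\hat\theta(x)-\theta(x)]\ \to_d\ L=U+\frac{TZ}{\sigma_D^2}.$$

**Corollary 3.4.** *The limit $L$ is normal if and only if $\sigma^2(x)=0$. It has mean zero and variance*

$$\begin{aligned}
&E\Big[\sigma^2\Big(\ell+\frac{\delta b(x)}{\sigma_D^2h(x)}B\Big)^2\Big]
+\frac{\delta R}{\sigma_D^4h^2(x)}\Big\{\sigma^2(x)h(x)E[\sigma^2B^2]+2b^2(x)E[\sigma^4h^3]\Big\}\\
&\qquad+\frac{2R^2\sigma^2(x)}{\sigma_D^4h(x)}E[\sigma^4h^3].
\end{aligned} \tag{3.2}$$

Thus FU's rate for $\hat\theta(x)$ and their limit law for $\hat\lambda$ are right, while their limit law for $\hat\theta(x)$ fails whenever $\sigma^2(x)>0$. Their variance $\sigma_c^2$ also differs from (3.2). It has a minus sign inside the first term, twice the second term and six times the third.

## 4. INCORRECT PARAMETRIC SPECIFICATION

Suppose now that $\theta$ is fixed and lies outside the parametric family. We replace (A6) and (B2) by the following condition, in which $\Delta=\theta-f_0$.

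(A6′) The function $\beta\mapsto E[(\theta-f(\beta,\cdot))^2]$ has a unique minimizer $\beta_0$, which is interior to $\mathcal B$. The minimum is positive, the Hessian there is nonsingular, and $E[(\sigma^2+\Delta^2)|\dot f|^2]<\infty$.

The Hessian and moment requirements differ from FU's printed ones. They serve only to give $\hat\beta-\beta_0=O_p(n^{-1/2})$, which FU take from White (1981). Put

$$c_1=\sqrt\delta\,E[hb\Delta],\qquad c_2=E[h^2\Delta^2]. \tag{4.1}$$

**Theorem 4.1.** *Under (A1)–(A5), (A6′), (B1) and (B3), $\hat\lambda/\nu\to_pc_1/c_2$ and*

$$\nu^{-1}[\hat\theta(x)-\theta(x)]\to_dZ-(c_1/c_2)\Delta(x).$$

This is the normal limit of FU Theorem 4.2, except that their bias term $\delta b(x)/h(x)$ should read $\sqrt\delta\,b(x)/h(x)$.

## 5. APPROXIMATELY CORRECT PARAMETRIC SPECIFICATION

Keep the law of $(X,\varepsilon)$ fixed, and let

$$\theta=f_0+\eta_n\Delta,\qquad 0\le\eta_n\to0. \tag{5.1}$$

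FU write $\delta_n$ for $\eta_n$. We add the following condition.

(A6″) Both $f_0$ and $\Delta$ satisfy what (A2), (B1) and (B3) require of $\theta$. Moreover $E[\Delta^2]>0$, $E[\dot f\Delta]=0$ and $E[\Delta^2|\dot f|^2]<\infty$.

Here $b$ is computed from $f_0$, and $c_1,c_2$ are given by (4.1).

**Theorem 5.1.** *Under (5.1), Assumptions A and B, and (A6″), the following hold.*

*(a) If $\sqrt n\,\eta_n\to\gamma\in[0,\infty)$, then*

$$\sqrt n[\hat\theta(x)-\theta(x)]\to_dU-\gamma\Delta(x)+\sigma_D^{-2}(T+\gamma c_1)Z.$$

*This limit is not normal if $\sigma^2(x)>0$.*

*(b) If $\sqrt n\,\eta_n\to\infty$ and $\eta_n/\nu\to0$, then*

$$\eta_n^{-1}[\hat\theta(x)-\theta(x)]\to_d\sigma_D^{-2}c_1Z-\Delta(x).$$

*(c) If $\eta_n/\nu\to\gamma\in(0,\infty)$, then*

$$\nu^{-1}[\hat\theta(x)-\theta(x)]\to_d(1-\mu)Z-\mu\gamma\Delta(x),\qquad \mu=\frac{\sigma_D^2+\gamma c_1}{\sigma_D^2+2\gamma c_1+\gamma^2c_2}.$$

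*(d) If $\eta_n/\nu\to\infty$, then*

$$\nu^{-1}[\hat\theta(x)-\theta(x)]\to_dZ-(c_1/c_2)\Delta(x).$$

Part (a) replaces FU Theorems 5.2(a) and 5.3(a). Parts (b)–(d) confirm the rates and the normality in their remaining cases, with some different constants.

## 6. A COUNTEREXAMPLE

Let $d=q=1$, and let $X$ and $\varepsilon$ be independent standard normal variables. Take $f(\beta,u)=\exp\beta$, $\mathcal B=[-1,1]$ and $\beta_0=0$. Use the Gaussian kernel with $a=n^{-1/5}$, and evaluate at $x=0$.

Assumptions A and B hold, and so does FU's extra nonsingularity condition. Since $\theta\equiv1$, we have $b=B=0$ and $\ell=1$. Also

$$\int h^4=\tfrac12(2\pi)^{-3/2}=h(0)\Big(\int h^2\Big)^2 .$$

Hence $U,T,Z$ are independent and centered, $\operatorname{Var}U=1$, and

$$\frac{\operatorname{Var}T\,\operatorname{Var}Z}{\sigma_D^4}=\frac{2R\int h^4\cdot R/h(0)}{R^2(\int h^2)^2}=2.$$

Theorem 3.3 gives

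$$\sqrt n\,[\hat\theta(0)-1]\to_d\zeta_1+\sqrt2\,\zeta_2\zeta_3 .$$

This variable has variance $3$ and fourth moment $51$, whereas a centered normal variable of variance $3$ has fourth moment $27$. FU's formula gives $N(0,13)$.

## 7. CONCLUDING COMMENTS

The failure of normality can be traced to one step. FU expand $\sqrt n[\hat\theta(x)-\theta(x)]$ into uncorrelated linear, quadratic and cubic forms. They then appeal to the central limit theorems of Hall (1984) and de Jong (1990), omitting the verification. Apart from a constant factor and terms with repeated indices, their cubic form is $Q_nV_n$. By Proposition 3.2, $Q_nV_n$ converges to a product of independent normal variables.

The qualitative conclusion of FU survives. Under the conditions above, the estimator attains the parametric rate when the model is correct and the kernel rate when it is not. Confidence intervals under a correct model must, however, be calibrated to the law of $L$.

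## 8. TECHNICAL LEMMAS AND PROOFS

Besides Bernstein's inequality and elementary limit theory, we use two classical results.

*Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Let $(d_{ni},\mathcal F_{ni})$ be a square-integrable martingale difference array. Suppose that $\sum_iE[d_{ni}^2\mid\mathcal F_{n,i-1}]\to_pv$ for a constant $v$, and that $\sum_iE[d_{ni}^4\mid\mathcal F_{n,i-1}]\to_p0$. Then $\sum_id_{ni}\to_dN(0,v)$. The filtrations need not be nested, since $v$ is constant.

*Uniform law of large numbers* (Jennrich, 1969, Theorem 2). If a function is continuous in a parameter ranging over a compact set and has an integrable envelope, then its i.i.d. averages converge uniformly to its mean, almost surely.

We treat Sections 3–5 together by writing $\theta=f_0+\eta_n\Delta$. In Section 3, $\eta_n=0$ and $\Delta=0$. In Section 4, $\eta_n=1$. Lemmas 8.2–8.5 hold under the assumptions of any of the three sections, and Lemma 8.2 uses only (A1)–(A4).

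Let $\mathcal X=\sigma(X_1,\dots,X_n)$. By the conditional Markov inequality, a variable is $o_p(1)$ if one of its absolute moments given $\mathcal X$ is $o_p(1)$, and likewise for $O_p(1)$. Put

$$\tau=(1+m_4)^{1/4},\qquad \xi_i=\varepsilon_i/\tau_i,\qquad M_{ij}=a^{d/2}\tau_i|w_{ij}|\tau_j .$$

Then $\tau\ge\max(1,\sigma)$ a.s., $\tau\in L^4$, and $h\tau^4$ is bounded. Given $\mathcal X$, the $\xi_i$ are independent and centered, with fourth moments at most one.

Finally, $|K|\le C\bar K$, where $\bar K(v)=\prod_l(1+|v_l|)^{-3-\alpha}$, and

$$\int|v|^2\bar K(v)\,dv<\infty,\qquad\int_{|v|\ge t}\bar K(v)\,dv=O(t^{-2-\alpha}). \tag{8.1}$$

**Lemma 8.1.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $E\xi_i^4\le1$. For a fixed vector $v$ and a fixed square matrix $A$,*

$$E(v'\xi)^4\le3|v|^4,\qquad\operatorname{Var}(\xi'A\xi)\le2\|A\|_F^2,\qquad\operatorname{sd}\big(|v+A\xi|^2\big)\le2\|A\|_{op}\big(|v|+\|A\|_F\big).$$

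*Proof.* The first bound follows by expanding the fourth power. For the second, symmetrize $A$, which does not increase $\|A\|_F$. The variables $\xi_i\xi_j$, $i\le j$, are uncorrelated and have variance at most one, which gives the bound. For the third, write $|v+A\xi|^2=|v|^2+2v'A\xi+\xi'A'A\xi$. Then use $\operatorname{sd}(v'A\xi)\le\|A\|_{op}|v|$ and $\|A'A\|_F\le\|A\|_{op}\|A\|_F$. ∎

**Lemma 8.2.**

*(a) $\max_i|\tilde h_i-h_i|=O_p(\nu\sqrt{\log n})$.*

*(b) $\|M\|_F=O_p(1)$ and $\|M\|_{op}=o_p(1)$.*

*(c) For $\phi,\psi\in L^2$, $\ a^d\sum_{i,j}\phi_iw_{ij}^2\psi_j\to_pR\,E[h\phi\psi]$.*

*Proof.* (a) Since $h$, $\nabla h$ and $H_h$ are bounded, $|h(u+z)-h(u)-z'\nabla h(u)|\le C|z|^2$ for all $u$ and $z$. As $K$ is even, $E[\tilde h_i\mid X_i]=h_i+O(a^2)$ uniformly. Given $X_i$, the variables $w_{ij}$, $j\neq i$, are independent and bounded by $C\nu^2$, and their variances sum to at most $C\nu^2$. Bernstein's inequality and a union bound over $i$ prove (a). The same concentration bound for $|w_{ij}|$ gives $\max_i\sum_j|w_{ij}|=O_p(1)$.

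(b) Since $h\tau^2$ is bounded,

$$E\Big[\sum_jM_{ij}^2\,\Big|\,X_i\Big]\le C\tau_i^2/n.$$

Hence $E\|M\|_F^2\le C$. Write $M=M_1+M_2$, where $M_1$ keeps the entries with $\max(\tau_i,\tau_j)\le a^{-d/8}$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|M_1\|_{op}=O_p(a^{d/4})$. By symmetry and the last display,

$$E\|M_2\|_{op}^2\le E\|M_2\|_F^2\le C\,E\big[\tau^21\{\tau>a^{-d/8}\}\big]\to0.$$

(c) Put $z_i=(n-1)a^d\sum_jw_{ij}^2\psi_j$. Given $X_i=u$, its mean is $\int K^2(v)(h\psi)(u+av)\,dv$. By continuity of translation, this converges to $Rh\psi$ in $L^2(du)$, and hence in $L^2$ because $h$ is bounded. The expected conditional variance of $z_i$ is at most $C\nu^2E[\psi^2]$. Thus $E\|z-Rh\psi\|^2\to0$. The sum in (c) equals $\frac n{n-1}\langle\phi,z\rangle$, so the Cauchy–Schwarz inequality and the law of large numbers finish the proof. ∎

The bounds in (b) pass to every matrix $A$ with $|A_{ij}|\le CM_{ij}$. If such an $A$ and a vector $v$ are $\mathcal X$-measurable, and $|v|=O_p(1)$, then Lemma 8.1 and its proof yield

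$$|v+A\xi|^2=|v|^2+E\big[|A\xi|^2\mid\mathcal X\big]+o_p(1),\qquad v'A\xi=o_p(1). \tag{8.2}$$

This is the estimate that replaces the term-by-term calculations.

**Lemma 8.3.** *We have $b\in L^4$ and*

$$\big\|\tau(s/\nu-\sqrt\delta\,b)\big\|=o_p(1),\qquad\frac1{n\nu}\sum_jK_a(X_j-x)[\theta_j-\theta(x)]\to_p\sqrt\delta\,b(x).$$

*Proof.* Both sums are linear in $\theta$. Under (5.1) we can therefore treat $f_0$ and $\Delta$ separately, so we may take $\theta$ fixed.

Let $S(u)$ be $a^{-2}$ times the average of $n-1$ or $n$ independent copies of $K_a(X-u)[\theta(X)-\theta(u)]$. With $n-1$ copies, this has the law of $a^{-2}s_i$ given $X_i=u$. Split $S=S_0+S_1$ according to whether $|X-u|<\rho$ or not.

*The near part.* Since $K$ is even,

$$ES_0(u)=\int_{|av|<\rho}K(v)\Big\{\frac{\theta(u+av)-\theta(u)-av'\nabla\theta(u)}{a^2}\,h(u+av)+v'\nabla\theta(u)\,\frac{h(u+av)-h(u)}a\Big\}dv .$$

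The expression in braces is bounded by $C|v|^2\Gamma(u)$, where $\Gamma=|\nabla\theta|+H_\theta\in L^4$. Dominated convergence gives $ES_0(u)\to b(u)$ and $|b|\le C\Gamma$. By (A4), $\operatorname{Var}S_0(u)\le Ca^2\Gamma^2(u)$.

So $E[S_0(u)-b(u)]^2$ tends to zero for each $u$ and is at most $C\Gamma^2(u)$. Its integral against $\tau^2h$ also tends to zero, because $E[\tau^2\Gamma^2]<\infty$.

*The far part.* By (8.1), $\omega=\int_{|av|\ge\rho}|K(v)|\,dv=o(a^2)$. Put

$$F(u)=\int_{|av|\ge\rho}|K(v)|\,[\theta(u+av)-\theta(u)]^2h(u+av)\,dv .$$

By the Cauchy–Schwarz inequality, $[ES_1(u)]^2\le Ca^{-4}\omega F(u)$. By (A4), $\operatorname{Var}S_1(u)\le CF(u)$.

The function $\theta^2$ and all translates of $\theta^2h$ are bounded in $L^2$ by one constant, since $h$ is bounded and $\theta\in L^4$. As $\tau^2\in L^2$, it follows that $E[\tau^2F]\le C\omega$. Therefore

$$\int E[S_1(u)^2]\,\tau^2(u)h(u)\,du\le C(a^{-4}\omega+1)\,\omega\to0.$$

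Since $a^2/\nu\to\sqrt\delta$, the first limit follows.

At the point $x$, use (B3) and the boundedness of $\theta h$ on the unit ball around $x$. They give $E|S_1(x)|\le Ca^{-2}\omega+o(1)\to0$, which proves the second limit. ∎

**Lemma 8.4.**

*(a) $\nu^{-2}\|r\|^2\to_p\sigma_D^2$.*

*(b) $\nu^{-1}\langle r,\phi\rangle\to_p\sqrt\delta\,E[b\phi]$ for every $\phi\in L^2$.*

*(c) $\sqrt n\,\nu^{-1}\langle r,e\rangle=\sqrt\delta\,G_n(hb)+Q_n+o_p(1)=O_p(1)$.*

*Proof.* Take $A=a^{d/2}W\operatorname{diag}(\tau)$, so that $|A_{ij}|\le M_{ij}$ and $A\xi=a^{d/2}W\varepsilon$.

(a) By (8.2),

$$\nu^{-2}\|r\|^2=|a^{d/2}s+A\xi|^2=\|s/\nu\|^2+a^d\sum_{i,j}w_{ij}^2\sigma_j^2+o_p(1).$$

Lemmas 8.3 and 8.2(c) show that the two terms tend to $\delta E[b^2]$ and $R\,E[\sigma^2h]$.

(b) We have $\nu^{-1}\langle r,\phi\rangle=\langle s/\nu,\phi\rangle+(\phi/\sqrt n)'A\xi$. Apply Lemma 8.3 and (8.2).

(c) The left side equals

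$$G_n(\tilde hs/\nu)+Q_n+a^{d/2}\sum_{i,j}(\tilde h_i-h_i)w_{ij}\varepsilon_i\varepsilon_j .$$

Given $\mathcal X$, the difference $G_n(\tilde hs/\nu)-\sqrt\delta\,G_n(hb)$ has second moment $\|\sigma(\tilde hs/\nu-\sqrt\delta\,hb)\|^2$. This is $o_p(1)$ by Lemmas 8.2(a) and 8.3.

The double sum is conditionally centered because $w_{ii}=0$. By Lemma 8.1, its conditional variance is at most $2\max_i|\tilde h_i-h_i|^2\|M\|_F^2=o_p(1)$. The same bound with $h_i$ in place of $\tilde h_i-h_i$ gives $Q_n=O_p(1)$. Finally, $EG_n(hb)^2=E[\sigma^2h^2b^2]<\infty$. ∎

**Lemma 8.5.** *Let $\kappa_n=n^{-1/2}+\eta_n$.*

*(a) $\hat\beta-\beta_0=O_p(n^{-1/2})$. If $\eta_n\to0$, then $\sqrt n(\hat\beta-\beta_0)=\Sigma^{-1}G_n(\dot f)+o_p(1)$.*

*(b) $\big\|p-h\{\dot f'(\hat\beta-\beta_0)-\eta_n\Delta\}\big\|=o_p(\kappa_n)$ and $\langle p,e\rangle=o_p(\nu\kappa_n)$.*

*Proof.* (a) This is the classical argument of Jennrich (1969) and White (1981). The least squares criterion and its Hessian are polynomials in $\eta_n$. By (A5), their coefficients obey the uniform law of large numbers. The limiting criterion has the unique minimizer $\beta_0$, so $\hat\beta\to_p\beta_0$. Its Hessian $2J$ at $\beta_0$ is nonsingular, and $J=\Sigma$ if $\eta_n\to0$. Expanding the normal equations gives

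$$\hat\beta-\beta_0=(J+o_p(1))^{-1}\,\frac1n\sum_i\dot f_i(\varepsilon_i+\eta_n\Delta_i).$$

Both $\dot f\varepsilon$ and $\dot f\Delta$ are centered and square integrable. Under (A6′), $E[\dot f\Delta]=0$ is the first-order condition. This proves (a).

(b) By Taylor's formula and (A5), $\hat f-\theta$ equals $\dot f'(\hat\beta-\beta_0)-\eta_n\Delta$ plus a remainder of norm $O_p(1/n)$. The first claim follows from Lemma 8.2(a).

The remainder contributes $O_p(1/n)=o_p(\nu\kappa_n)$ to $\langle p,e\rangle$. It thus suffices to show that $\langle\tilde h^2\phi,\varepsilon\rangle=o_p(\nu)$ for $\phi\in L^2$. Write $\tilde h^2=h(2\tilde h-h)+(\tilde h-h)^2$. The first part contributes a term with conditional second moment $O_p(1/n)$, because $h\sigma$ is bounded. The second contributes at most

$$\max_i|\tilde h_i-h_i|^2\,\|\phi\|\,\|\varepsilon\|=O_p(\nu^2\log n).$$

Both contributions are $o_p(\nu)$. ∎

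**Proof of Lemma 3.1.** We keep $\eta_n$ general for later use. Lemmas 8.4(a), 8.4(b) and 8.5 give

$$\langle r,p\rangle=\nu\big\{\sqrt\delta\,E[hb\dot f]'(\hat\beta-\beta_0)-c_1\eta_n\big\}+o_p(\nu\kappa_n),\qquad\|p\|^2=c_2\eta_n^2+o_p(\nu\kappa_n+\eta_n^2).$$

Define

$$T_n=\sqrt\delta\,G_n(hb)+Q_n-\sqrt\delta\,E[hb\dot f]'\sqrt n(\hat\beta-\beta_0)=O_p(1).$$

Multiplying out the inner products in (2.2), we obtain

$$N_n=\nu n^{-1/2}T_n+c_1\nu\eta_n+c_2\eta_n^2+o_p(\nu\kappa_n+\eta_n^2), \tag{8.3}$$

$$D_n=\sigma_D^2\nu^2+2c_1\nu\eta_n+c_2\eta_n^2+o_p(\nu^2+\eta_n^2). \tag{8.4}$$

If $\eta_n\to0$, Lemma 8.5(a) gives $T_n=\sqrt\delta\,G_n(B)+Q_n+o_p(1)$. Now set $\eta_n=0$, divide (8.3) by (8.4), and use $\sqrt n\,\nu=a^{-d/2}$. ∎

**Proof of Proposition 3.2.** By the Cramér–Wold device, it suffices to treat $G_n(\psi)+t_1V_n+t_2Q_n$ with scalar $\psi$. Since $EG_n(\psi)^2=E[\sigma^2\psi^2]$ for every $n$, truncating $\psi$ at a high level changes this variable uniformly little in mean square. We may therefore assume that $\psi$ is bounded.

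Put $K_i=K((X_i-x)/a)$ and

$$v_i=n^{-1/2}\psi_i+t_1\nu K_i,\qquad\Lambda_{ij}=t_2a^{d/2}(h_i+h_j)w_{ij}1\{j<i\}.$$

Our variable is $\sum_id_i$, where $d_i=\varepsilon_i(v+\Lambda\varepsilon)_i$. These are martingale differences for $\mathcal F_i=\sigma(\mathcal X,\varepsilon_1,\dots,\varepsilon_i)$.

Because $h\tau^4$ is bounded,

$$E\sum_i\tau_i^4v_i^4\le C(n^{-1}+\nu^2)\to0. \tag{8.5}$$

In particular the i.i.d. sum $|\sigma v|^2=\sum_i\sigma_i^2v_i^2$ has vanishing variance. Its mean is

$$E[\sigma^2\psi^2]+t_1^2\int K^2(z)(\sigma^2h)(x+az)\,dz+O(a^{d/2}),$$

which tends to $E[\sigma^2\psi^2]+t_1^2R\sigma^2(x)h(x)$.

Apply (8.2) with $A=\operatorname{diag}(\sigma)\Lambda\operatorname{diag}(\tau)$, and then Lemma 8.2(c):

$$\begin{aligned}
\sum_iE[d_i^2\mid\mathcal F_{i-1}]&=|\sigma v+A\xi|^2\\
&=|\sigma v|^2+t_2^2a^d\sum_{i,j}(h_i^2+h_ih_j)\sigma_i^2w_{ij}^2\sigma_j^2+o_p(1)\\
&\to_pE[\sigma^2\psi^2]+t_1^2R\sigma^2(x)h(x)+2t_2^2R\,E[\sigma^4h^3].
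\end{aligned}$$

Each row of $M$ has length at most $\|M\|_{op}$. Hence Lemma 8.1, Lemma 8.2(b) and (8.5) give

$$\sum_iE[d_i^4\mid\mathcal X]\le C\sum_i\tau_i^4v_i^4+C\sum_i\Big(\sum_jM_{ij}^2\Big)^2\le o_p(1)+C\|M\|_{op}^2\|M\|_F^2=o_p(1).$$

It follows that $\sum_iE[d_i^4\mid\mathcal F_{i-1}]\to_p0$, and the martingale central limit theorem applies. The limiting variance has no cross terms, so the three limits are independent. ∎

**Proof of Theorem 3.3.** The mean of $\hat h(x)$ tends to $h(x)$, and its variance is $O(\nu^2)$. By Lemma 8.3,

$$Z_n:=\nu^{-1}[\hat g(x)-\theta(x)]=\frac{\sqrt\delta\,b(x)+V_n}{h(x)}+o_p(1).$$

By Lemma 8.5(a), $U_n:=\sqrt n[\hat f(x)-f_0(x)]$ is $O_p(1)$, and it equals $G_n(\ell)+o_p(1)$ when $\eta_n\to0$. In that case Proposition 3.2 with $\psi=(\ell,B)'$ gives

$$(U_n,T_n,Z_n)\to_d(U,T,Z).$$

By (2.1),

$$\hat\theta(x)-\theta(x)=\hat\lambda\big[n^{-1/2}U_n-\eta_n\Delta(x)\big]+(1-\hat\lambda)\nu Z_n. \tag{8.6}$$

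For $\eta_n=0$, Lemma 3.1 says that $\sqrt n\,\nu(1-\hat\lambda)=T_n/\sigma_D^2+o_p(1)$. In particular $\hat\lambda\to_p1$. Thus

$$\sqrt n[\hat\theta(x)-\theta(x)]=U_n+\sigma_D^{-2}T_nZ_n+o_p(1),$$

and the continuous mapping theorem completes the proof. ∎

**Proof of Corollary 3.4.** Let $U^*=U+\sigma_D^{-2}T\,EZ$ and $t^2=\sigma_D^{-4}\operatorname{Var}Z$. Then $L$ has the law of $U^*+tT\zeta$, where $\zeta$ is standard normal and independent of the centered normal pair $(U^*,T)$. Its mean is zero, and its variance $\operatorname{Var}U^*+t^2\sigma_u^2$ expands to (3.2).

For any constant $m$, the normal moment formulas show that the fourth cumulant of $U^*+t(T+m)\zeta$ is

$$12t^2\operatorname{Cov}(U^*,T)^2+6t^4\sigma_u^4+12t^4m^2\sigma_u^2. \tag{8.7}$$

By (B1), $\sigma_u^2>0$. If $\sigma^2(x)>0$, then $t\ne0$ and (8.7) is positive, so the law is not normal. If $\sigma^2(x)=0$, then $L=U^*$ is normal, possibly degenerate. ∎

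**Proof of Theorems 4.1 and 5.1.** In all cases $U_n=O_p(1)$ and $Z_n\to_dZ$. By (8.6), it remains to determine the behavior of $\hat\lambda$.

In case (a), (8.3) and (8.4) give $\sqrt n\,\nu(1-\hat\lambda)=(T_n+\gamma c_1)/\sigma_D^2+o_p(1)$, and $\hat\lambda\to_p1$. The joint convergence of $(U_n,T_n,Z_n)$ applies. Non-normality follows from (8.7) with $m=\gamma c_1$.

In case (b), they give $(\nu/\eta_n)(1-\hat\lambda)\to_pc_1/\sigma_D^2$, and again $\hat\lambda\to_p1$.

In case (c), they give $\hat\lambda\to_p\mu$. The denominator of $\mu$ equals $E[(\sqrt\delta\,b+\gamma h\Delta)^2]+R\,E[\sigma^2h]$, which is positive.

In case (d), and in Theorem 4.1 where $\eta_n=1$, we use the cancellation of $\|p\|^2$ in

$$\hat\lambda D_n=D_n-N_n=\|r\|^2-\langle r,p\rangle-\langle r,e\rangle+\langle p,e\rangle=\nu\eta_n(c_1+o_p(1)).$$

Since $D_n=\eta_n^2(c_2+o_p(1))$ with $c_2>0$, we get $(\eta_n/\nu)\hat\lambda\to_pc_1/c_2$ and $\hat\lambda\to_p0$.

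Substituting into (8.6) gives each stated limit. ∎

**Verification of the claims about (B3).** The expectation in (B3) is

$$a^{-d}\int_{|z|\ge1}|K(z/a)|\,|\theta h|(x+z)\,dz.$$

If $\theta h$ is bounded, this is $O(a^{2+\alpha})$ by (8.1). It is always at most $a^{-d}\sup_{|v|\ge1/a}|K(v)|\,E|\theta|$, which is $o(a^2)$ if $|v|^{d+2}K(v)\to0$.

In general it is at most $Ca^2\Psi_a(x)$, where

$$\Psi_a(x)=a^{-d-2}\int_{|z|\ge1}\bar K(z/a)\,|\theta h|(x+z)\,dz .$$

By (8.1), $\int\Psi_a(x)\,dx=O(a^\alpha)$. Hence $\sum_j\Psi_{2^{-j}}(x)<\infty$ for almost every $x$. Monotonicity of $\bar K$ along rays gives $\Psi_a\le2^{d+2}\Psi_{2^{-j}}$ for $2^{-j-1}\le a\le2^{-j}$. So $\Psi_a(x)\to0$ for almost every $x$. ∎
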